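# On superpositions of maximal dual feasible functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maximal dual feasible functions for $m$-dimensional vector packing can be built from one-dimensional ones by composing and averaging. We determine the worst-case factor by which such superpositions fall short of the bound of a given maximal function $f$, if their depth is bounded independently of the instance. As the depth grows, this factor tends to $1+\sup(f_0-\check f)$, where $f_0$ is the directional derivative of $f$ at the origin and $\check f$ is its convex envelope. The limit equals 1 exactly if $f$ is differentiable at the origin. For $m\ge2$, extreme functions attain every value in $[1,2]$, and the worst factor over all $f$ tends to 2. For fixed $\varepsilon>0$, the depth needed to reach $2+\varepsilon$ lies between $\Omega(\sqrt m/\log m)$ and $m^{O(\log m)}$. For continuous $f$, the loss vanishes in the limit if two-dimensional building blocks are admitted.

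**Keywords:** Dual feasible functions; vector packing; superposition; extremality; aggregation closure

## 1. Introduction

Dual feasible functions give fast lower bounds for packing problems. Many are known on $[0,1]$, and they may be composed and averaged, see e.g. [Fekete, Schepers 2004]. On the domain $[0,1]^m$, a basic construction applies a one-dimensional function to a weighted mean of the coordinates [Alves et al. 2014]. Its extremality was studied in [Rietz et al. 2013]. We ask whether this construction, if it is iterated, makes all other functions on $[0,1]^m$ unnecessary. For continuous functions without any feasibility requirement, the analogous superposition problem was solved with blocks of two variables in [Arnold 1957], and with blocks of one variable and addition in [Kolmogorov 1957].

Let $\mathbf o$ be the zero vector, $\mathbf w$ the all-ones vector and $\|\cdot\|$ the maximum norm. Vectors are compared componentwise, and $\mathbb N$ includes 0. An instance of the $m$-dimensional vector packing problem consists of sizes $\mathbf l_1,\dots,\mathbf l_n\in[0,1]^m\setminus\{\mathbf o\}$ and positive integer demands $b_1,\dots,b_n$. A *pattern* is a vector $\mathbf a\in\mathbb N^n$ with $\sum a_i\mathbf l_i\le\mathbf w$.

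**Definition 1.** *A function $f:[0,1]^m\to[0,1]$ is a* vector packing dual feasible function (VP-DFF), *if $\sum a_if(\mathbf l_i)\le1$ for all instances and patterns, and $f(\mathbf o)=0$. It is* maximal (VP-MDFF), *if no other VP-DFF dominates it pointwise. The set of VP-MDFFs is denoted by $\mathcal M_m$. Its members which are not the midpoint of two different members are* extreme.

Each VP-DFF yields the lower bound $z[f]:=\sum b_if(\mathbf l_i)$ for the number of bins. The best of these bounds is the value $z^*$ of the Gilmore–Gomory linear program.

**Definition 2.** *Let $\mathcal S_0$ consist of the functions $\mathbf u^\top\mathbf x$ with $\mathbf u\in\mathbb R^m_+$ and $\mathbf u^\top\mathbf w=1$. Let $\mathcal S_{k+1}$ consist of the finite convex combinations of functions $g\circ h$ with $g\in\mathcal M_1$ and $h\in\mathcal S_k$. The members of $\mathcal S_k$ are the* superpositions of depth $k$. *With $z_k:=\sup\{z[h]:h\in\mathcal S_k\}$ and suprema over all instances, put*

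$$\rho_k(f):=\sup\frac{z[f]}{z_k},\qquad \rho(f):=\lim_{k\to\infty}\rho_k(f),\qquad \Gamma_k(m):=\sup_{f\in\mathcal M_m}\rho_k(f)=\sup\frac{z^*}{z_k}.$$

The sets $\mathcal S_k$ increase, so the limit exists. The number of terms is unrestricted, and the superposition may be adapted to the instance. Only the depth is fixed beforehand.

Section 3 gives an exact formula for $\rho(f)$. Section 4 shows that $\Gamma_k(m)\to2$ for every $m\ge2$ and estimates the necessary depth. Section 5 shows that, for continuous functions, two variables suffice where one does not.

The closest earlier work is [Bodur et al. 2018]. One level of superposition corresponds to one round of the aggregation closure studied there, which is polyhedral [Pashkovich et al. 2019]. Thus $\Gamma_k(m)$ is also the worst integrality gap after $k$ rounds for packing programs with $m$ rows in which every single item fits. Bodur et al. show that the initial gap is at most $m+1$ and that one round can at most halve it. The resulting lower bound is at best $(m+1)/2^k$, which says nothing for $k\ge\log_2(m+1)$. We obtain the exact limit 2, and a lower bound which decays only quadratically in $k$. Ideas taken from work on the weaker Chvátal–Gomory closure are credited where they are used.

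## 2. Superpositions and the aggregation closure

The following characterization is Theorem 2 of [Rietz et al. 2013], see also [Alves et al. 2014].

**Theorem 1.** *A function $f:[0,1]^m\to[0,1]$ belongs to $\mathcal M_m$, if and only if it is non-decreasing, superadditive and symmetric. The last two properties mean that $f(\mathbf x+\mathbf y)\ge f(\mathbf x)+f(\mathbf y)$ whenever $\mathbf x+\mathbf y\le\mathbf w$, and that $f(\mathbf x)+f(\mathbf w-\mathbf x)=1$.*

These properties survive compositions and convex combinations, hence $\mathcal S_k\subseteq\mathcal M_m$.

For Section 5, we also need the sets $\mathcal S^d_k$, which arise if $g\circ h$ in Definition 2 is replaced by $g(h_1,\dots,h_d)$ with $g\in\mathcal M_d$ and $h_j\in\mathcal S^d_k$. They too lie in $\mathcal M_m$, and they define $\rho^d_k(f)$ as before. The index $d=1$ is omitted.

For a list of sizes, let $P_I$ be the convex hull of the patterns, and

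$$P^d_k:=\Big\{\mathbf a\in\mathbb R^n_+:\ \sum a_ih(\mathbf l_i)\le1\text{ for all }h\in\mathcal S^d_k\Big\}.$$

Then $P_I\subseteq P^d_k\subseteq P_0=\{\mathbf a\ge\mathbf o:\sum a_i\mathbf l_i\le\mathbf w\}$. The ratios in Definition 2 are continuous and scale invariant in the demands, so real demands may be used. Therefore

$$\rho^d_k(f)=\sup\Big\{\sum a_if(\mathbf l_i):\ \text{all lists of sizes, all }\mathbf a\in P^d_k\Big\}.\tag{1}$$

Adding the $m$ capacity constraints gives

$$\sum a_i\|\mathbf l_i\|\le m\quad\text{for }\mathbf a\in P_0.\tag{2}$$

A set $P\subseteq\mathbb R^n_+$ is *down-closed*, if $\mathbf o\le\mathbf a'\le\mathbf a\in P$ implies $\mathbf a'\in P$. A vector $\mathbf c\ge\mathbf o$ is *valid* for $P$, if $\mathbf c^\top\mathbf a\le1$ on $P$. An inequality which holds on a down-closed set remains true when its negative coefficients are replaced by 0. Hence a non-empty, closed, convex and down-closed set is described within $\mathbb R^n_+$ by its valid vectors. This applies to $P_I$, to $P^d_k$ and, for non-negative $\mathbf c_j$, to

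$$K(\mathbf c_1,\dots,\mathbf c_d):=\operatorname{conv}\{\mathbf a\in\mathbb N^n:\ \mathbf c_j^\top\mathbf a\le1,\ j=1,\dots,d\},$$

which is the product of a polytope and an orthant.

The next lemma identifies $P^d_{k+1}$ as the $d$-aggregation closure of $P^d_k$ in the sense of [Bodur et al. 2018].

**Lemma 1.** *$P^d_{k+1}$ is the intersection of all sets $K(\mathbf c_1,\dots,\mathbf c_d)$ with $\mathbf c_1,\dots,\mathbf c_d$ valid for $P^d_k$.*

*Proof.* Let $h_j\in\mathcal S^d_k$ and $g\in\mathcal M_d$. The vectors $\mathbf c_j:=(h_j(\mathbf l_i))_i$ are valid for $P^d_k$, and the values of $g(h_1,\dots,h_d)$ at the sizes form a valid vector for $K(\mathbf c_1,\dots,\mathbf c_d)$. So the intersection is contained in $P^d_{k+1}$.

Conversely, let the $\mathbf c_j$ be valid for $P^d_k$, and let $\boldsymbol\pi$ be valid for $K:=K(\mathbf c_1,\dots,\mathbf c_d)$. Each $\mathbf c_j^\top\mathbf a$ takes only finitely many values below 2 on $\mathbb N^n$. Hence there is an $\varepsilon\in(0,1)$ such that $(1-\varepsilon)\mathbf c_j^\top\mathbf a\le1$ implies $\mathbf c_j^\top\mathbf a\le1$ on $\mathbb N^n$.

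There are $h_j\in\mathcal S^d_k$ with $(h_j(\mathbf l_i))_i\ge(1-\varepsilon)\mathbf c_j$. Otherwise, since $\mathcal S^d_k$ is convex, separation gives a non-zero $\mathbf a\ge\mathbf o$ with

$$t:=\sup_{h\in\mathcal S^d_k}\sum a_ih(\mathbf l_i)\le(1-\varepsilon)\mathbf c_j^\top\mathbf a.$$

Here $t>0$ and $\mathbf a/t\in P^d_k$, contrary to the validity of $\mathbf c_j$.

Put $\mathbf p_i:=(h_1(\mathbf l_i),\dots,h_d(\mathbf l_i))$. Every $\mathbf a\in\mathbb N^n$ with $\sum a_i\mathbf p_i\le\mathbf w$ lies in $K$. So the function with value $\max\{\pi_i:\mathbf p_i=\mathbf x\}$ at the points $\mathbf x=\mathbf p_i$ and value 0 elsewhere is a VP-DFF. By Zorn's lemma, some $g\in\mathcal M_d$ dominates it. Since $g(h_1,\dots,h_d)\in\mathcal S^d_{k+1}$, the vector $\boldsymbol\pi$ is valid for $P^d_{k+1}$. Thus $P^d_{k+1}\subseteq K$. □

**Remark:** The separation step and Tychonoff's theorem show that $\rho_k(f)$ is the least $\rho$ with $f\le\rho h$ for some $h$ in the pointwise closure of $\mathcal S_k$. So $\rho_k(f)$ measures a relative approximation error.

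## 3. The loss for a given function

Two functions are attached to $f\in\mathcal M_m$. The first is the directional derivative

$$f_0(\mathbf x):=\lim_{t\downarrow0}f(t\mathbf x)/t,\qquad\mathbf x\in\mathbb R^m_+.$$

As in the mixed integer group problem [Gomory, Johnson 1972], it gives the value of infinitely divisible items. The second is the convex envelope $\check f(\mathbf y)$, the infimum of $\sum\lambda_jf(\mathbf y_j)$ over all convex combinations $\mathbf y=\sum\lambda_j\mathbf y_j$ of points of $[0,1]^m$.

Lemma 2 will control the small items in the proof of Theorem 2.

**Lemma 2.** *Let $f\in\mathcal M_m$.*

1. *The limit $f_0$ exists. It is non-decreasing, positively homogeneous and superadditive. On $[0,1]^m$ one has $0\le f_0(\mathbf x)=\inf_{0<t\le1}f(t\mathbf x)/t\le f(\mathbf x)$.*
2. *For every $\eta>0$ there is an integer $B\ge1$ such that $\|\mathbf x\|\le1/B$ implies*
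$$f(\mathbf x)\le f_0(\mathbf x+\eta\|\mathbf x\|\mathbf w)+\eta\|\mathbf x\|.$$

*Proof.* 1. If $0<s<t$ and $t\mathbf x\le\mathbf w$, then $f(t\mathbf x)\ge\lfloor t/s\rfloor f(s\mathbf x)$. Hence $\limsup_{s\downarrow0}f(s\mathbf x)/s\le f(t\mathbf x)/t$, so the limit exists and equals the infimum. The other properties follow by passing to the limit.

2. Take an integer $r\ge1/\eta$. Choose $B$ such that $f(t\mathbf v)\le tf_0(\mathbf v)+\eta t$ for $0<t\le1/B$ and the finitely many $\mathbf v\in[0,1]^m\cap\frac1r\mathbb Z^m$. For $\mathbf x\ne\mathbf o$ and $t:=\|\mathbf x\|$, round $\mathbf x/t$ up to such a $\mathbf v$. Then $\mathbf x\le t\mathbf v\le\mathbf x+\eta t\mathbf w$, and monotonicity gives the assertion. □

The following weak form of Jensen's inequality is the obstruction to superpositions of bounded depth.

**Lemma 3.** *Let $h\in\mathcal S_k$ and $N\ge1$. For every convex combination $\mathbf y=\sum\lambda_j\mathbf y_j$ of points of $[0,1]^m$, it holds that*

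$$\sum\lambda_jh(\mathbf y_j)\ge(N-k)\,h(\mathbf y/N).$$

*Proof.* Equality holds for $k=0$, and the inequality is linear in $h$. So it suffices to pass from $h\in\mathcal S_k$ to $g\circ h$ with $g\in\mathcal M_1$. Let $s:=h(\mathbf y/N)$. If $s=0$, then $g(s)=0$ and nothing is to be shown. Otherwise $g(t)\ge\lfloor t/s\rfloor g(s)\ge(t/s-1)g(s)$ for all $t\in[0,1]$, hence

$$\sum\lambda_jg(h(\mathbf y_j))\ge\Big(\frac1s\sum\lambda_jh(\mathbf y_j)-1\Big)g(s)\ge(N-k-1)g(s).\qquad\square$$

Large items cause no loss in the limit. To show this, we use the Chvátal–Gomory closure $\mathrm{CG}(Q)$ of a rational polytope $Q$. It is defined by the inequalities $\boldsymbol\pi^\top\mathbf a\le\lfloor\beta\rfloor$ for all integral $\boldsymbol\pi$ with $\boldsymbol\pi^\top\mathbf a\le\beta$ on $Q$. It is a rational polytope with the same integer points as $Q$, and $\mathrm{CG}(F)=\mathrm{CG}(Q)\cap F$ for every face $F$ of $Q$ [Schrijver 1986, Chapter 23].

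The argument below extends one for 0/1 polytopes, see [Singh, Talwar 2010] and Lemma 10 of [Eisenbrand et al. 2026], to items which may be packed repeatedly. It is essential that the depth does not depend on $n$.

**Lemma 4.** *Let $B\ge1$ be an integer, $\varepsilon>0$, $N:=mB$ and*

$$k(m,B,\varepsilon):=\lceil N/\varepsilon\rceil\,N\binom{N+B}{B}.$$

*If $\|\mathbf l_i\|>1/B$ for all $i$, then $P_k\subseteq(1+\varepsilon)P_I$ for all $k\ge k(m,B,\varepsilon)$.*

*Proof.* Let $W(N,B):=\{\mathbf a\ge\mathbf o:\ a_i\le B\text{ for all }i,\ \sum a_i\le N\}$. By (2) and the capacity constraints, $P_0\subseteq W(N,B)$. Decrease the sizes slightly to rational ones, and intersect the resulting relaxation with $W(N,B)$. This gives a rational polytope $Q\supseteq P_0$ whose integer points are exactly the patterns.

*(a) One has $P_j\subseteq\mathrm{CG}^j(Q)$ for all $j$.* Assume this for some $j$, and let $\boldsymbol\pi^\top\mathbf a\le\beta$ on $\mathrm{CG}^j(Q)$ with $\boldsymbol\pi$ integral. Then $\beta\ge0$, and the positive part $\boldsymbol\pi_+$ satisfies $\boldsymbol\pi_+^\top\mathbf a\le\beta$ on $P_j$. If $\boldsymbol\pi_+\ne\mathbf o$, then $\beta>0$, and Lemma 1 gives $P_{j+1}\subseteq K(\boldsymbol\pi_+/\beta)$. In either case, $\boldsymbol\pi^\top\mathbf a\le\lfloor\beta\rfloor$ on $P_{j+1}$.

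*(b) For any $N,B\in\mathbb N$, a rational polytope $F\subseteq W(N,B)$ without integer points is empty after $\binom{N+B}B-1$ rounds of $\mathrm{CG}$.* We use induction on $N+B$. If $N=0$ or $B=0$, then $F$ is empty. Otherwise, each face $F\cap\{a_i=B\}$ has an integral translate in $W(N-1,B)$. All these faces have disappeared after $\binom{N-1+B}B-1$ rounds, and one more round leads into $W(N,B-1)$. Then $\binom{N+B-1}{B-1}-1$ further rounds suffice, and these numbers add up as claimed.

*(c) Conclusion.* Let $\mathbf c$ be valid for $P_I$, so that all $c_i\le1$. Put $q:=\lceil N/\varepsilon\rceil$ and $\pi_i:=\lfloor qc_i\rfloor$. Then $\boldsymbol\pi^\top\mathbf a$ is at most $qN$ on $Q$ and at most $q$ on the patterns.

Suppose that $\boldsymbol\pi^\top\mathbf a\le\gamma$ holds on $\mathrm{CG}^j(Q)$ for an integer $\gamma>q$. The face $\boldsymbol\pi^\top\mathbf a=\gamma$ has no integer points. By (b), $\binom{N+B}B$ more rounds yield $\boldsymbol\pi^\top\mathbf a\le\gamma-1$. After at most $qN$ such steps, (a) gives $\boldsymbol\pi^\top\mathbf a\le q$ on $P_k$. Therefore $\mathbf c^\top\mathbf a\le(q+N)/q\le1+\varepsilon$ on $P_k$. □

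**Theorem 2.** *For every $f\in\mathcal M_m$, it holds that*

$$\rho(f)=1+\sup_{\mathbf y\in[0,1]^m}\big(f_0(\mathbf y)-\check f(\mathbf y)\big)\in[1,2].$$

*Proof.* Denote the supremum by $\Delta$. The point $\mathbf y=\mathbf o$ shows $\Delta\ge0$, and $\Delta\le1$ follows from $f_0\le1$ and $\check f\ge0$.

*Lower bound.* Fix $k$, a convex combination $\mathbf y=\sum\lambda_j\mathbf y_j$ and $N>k+1$. Give weight $\lambda_j$ to the size $\mathbf w-\mathbf y_j$ and weight $N-k$ to the size $\mathbf y/N$, omitting sizes equal to $\mathbf o$. For $h\in\mathcal S_k$, symmetry and Lemma 3 give

$$\sum\lambda_jh(\mathbf w-\mathbf y_j)+(N-k)h(\mathbf y/N)\le1.$$

So the weights lie in $P_k$, and (1) yields

$$\rho_k(f)\ge1-\sum\lambda_jf(\mathbf y_j)+(N-k)f(\mathbf y/N).$$

Letting $N\to\infty$ and varying the convex combination shows $\rho_k(f)\ge1+\Delta$ for every $k$.

*Upper bound.* Let $\eta>0$, take $B$ from Lemma 2, and let $k\ge k(m,B,\eta)$. Consider any list of sizes and any $\mathbf a\in P_k$. Call an item *large* if $\|\mathbf l_i\|>1/B$, and *small* otherwise.

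The restriction of $\mathbf a$ to the large items lies in the set $P_k$ of their sublist. By Lemma 4, it is $1+\eta$ times a convex combination of patterns. Let $\lambda_j$ be the coefficients and $\mathbf x_j\le\mathbf w$ the total sizes of these patterns. Put $\mathbf y:=\sum\lambda_j(\mathbf w-\mathbf x_j)$. Superadditivity and symmetry give

$$\sum_{\text{large}}a_if(\mathbf l_i)\le(1+\eta)\sum\lambda_j\big(1-f(\mathbf w-\mathbf x_j)\big)\le1-\check f(\mathbf y)+\eta.\tag{3}$$

The small items have total size $\sum_{\text{small}}a_i\mathbf l_i\le\mathbf w-(1+\eta)(\mathbf w-\mathbf y)\le\mathbf y$. With $\theta:=m\eta$, Lemma 2 and (2) imply

$$\sum_{\text{small}}a_if(\mathbf l_i)\le f_0(\mathbf y+\theta\mathbf w)+\theta.$$

The point $\mathbf y':=(\mathbf y+\theta\mathbf w)/(1+\theta)$ lies in the cube. Since $\check f$ is convex and $\check f(\mathbf w)\le1$,

$$f_0(\mathbf y+\theta\mathbf w)=(1+\theta)f_0(\mathbf y')\le(1+\theta)\big(\Delta+\check f(\mathbf y')\big)\le\Delta+\check f(\mathbf y)+2\theta.$$

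Adding (3), one gets $\rho_k(f)\le1+\Delta+(3m+1)\eta$. □

The formula identifies the functions which can be replaced by superpositions. The decomposition in point 2 is related to Lemma E.1 of [Köppe, Wang 2017] for piecewise linear functions on $[0,1]$.

**Corollary 1.** *Let $f\in\mathcal M_m$.*

1. *$\rho(f)=1$ holds, if and only if $f$ is differentiable at the origin, i.e. $f(\mathbf x)=\mathbf u^\top\mathbf x+o(\|\mathbf x\|)$ on $[0,1]^m$ for some $\mathbf u$.*
2. *If $f$ is extreme, then $\rho(f)=1$ holds, if and only if $f$ is a coordinate projection or $f_0(\mathbf w)=0$.*

*Proof.* 1. If $f$ is differentiable at the origin, then $f_0$ is a linear minorant of $f$, hence $f_0\le\check f$.

Conversely, $f_0\le\check f\le f$ implies $f_0(\mathbf x)=\lim_{t\downarrow0}\check f(t\mathbf x)/t$. Thus $f_0$ is convex, and by homogeneity subadditive. Being also superadditive and non-decreasing, it has the form $\mathbf u^\top\mathbf x$ with $\mathbf u\ge\mathbf o$ and $\mathbf u^\top\mathbf w\le1$. Lemma 2 gives $0\le f(\mathbf x)-\mathbf u^\top\mathbf x\le2\eta\|\mathbf x\|$ near $\mathbf o$, for every $\eta>0$.

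2. Projections lie in $\mathcal S_0$, and $f_0(\mathbf w)=0$ forces $f_0\equiv0$. So both conditions are sufficient.

Now let $f_0(\mathbf x)=\mathbf u^\top\mathbf x$ and $\sigma:=\mathbf u^\top\mathbf w>0$. If $\sigma=1$, then the maximality of $\mathbf u^\top\mathbf x$ gives $f(\mathbf x)=\mathbf u^\top\mathbf x$, and this can be extreme only if it is a projection. If $\sigma<1$, then $f_1:=(f-f_0)/(1-\sigma)$ is non-negative, superadditive and symmetric, hence $f_1\in\mathcal M_m$. It has derivative zero at the origin and so differs from $f_0/\sigma\in\mathcal M_m$. Therefore $f=\sigma(f_0/\sigma)+(1-\sigma)f_1$ is not extreme. □

For $m\ge2$, every loss allowed by Theorem 2 occurs among the extreme functions.

**Proposition 1.** *Let $m\ge2$ and $1<M<\infty$. The functions*

$$\varphi_M(\mathbf x):=\max\{\min\{x_1,Mx_2\},\,1-M(1-x_2)\},\qquad
\varphi_\infty(\mathbf x):=\begin{cases}0,&\text{if }x_2=0,\\x_1,&\text{if }0<x_2<1,\\1,&\text{if }x_2=1\end{cases}$$

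*are extreme VP-MDFFs with $\rho(\varphi_M)=2-1/M$ and $\rho(\varphi_\infty)=2$.*

*Proof.* *Maximality.* Since $1-M(1-x_2)\le x_2\le Mx_2$, the value $\varphi_M(\mathbf x)$ lies in $[0,1]$ and is the median of $x_1$, $Mx_2$ and $1-M(1-x_2)$. This gives monotonicity and symmetry.

Superadditivity is clear if both $\varphi_M(\mathbf x)$ and $\varphi_M(\mathbf y)$ are given by the minimum. Otherwise, say $\varphi_M(\mathbf x)=1-M(1-x_2)$. Then $\varphi_M(\mathbf y)\le My_2$ implies

$$\varphi_M(\mathbf x)+\varphi_M(\mathbf y)\le1-M(1-x_2-y_2)\le\varphi_M(\mathbf x+\mathbf y).$$

The three properties pass to the pointwise limit $\varphi_\infty$.

*Extremality.* In the $(x_1,x_2)$-plane, the level set $\{\varphi_M=t\}$ is the path with corners

$$(1,\,t/M),\quad(t,\,t/M),\quad(t,\,1-(1-t)/M),\quad(0,\,1-(1-t)/M).$$

The level sets of $\varphi_\infty$ are a segment or a union of two perpendicular segments. So, for either function $\varphi$, each point of $\{\varphi=t\}$ is joined to $t\mathbf w$ by axis-parallel segments within that set.

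Let $2\varphi=f_1+f_2$ with $f_1,f_2\in\mathcal M_m$. By monotonicity, both $f_i$ are constant on these segments. Hence $f_i=g_i\circ\varphi$ with $g_i(t):=f_i(t\mathbf w)$. The superadditive functions $g_1,g_2$ have the sum $2t$, so they are additive. They are non-decreasing with $g_i(1)=1$, thus $g_i(t)=t$ and $f_i=\varphi$.

*The loss.* The derivative of $\varphi_M$ at the origin is $\min\{x_1,Mx_2\}$. The function $\varphi_M$ vanishes for $(x_1,x_2)=(1,0)$ and for $(x_1,x_2)=(0,1-1/M)$. At the mean of these points with weights $1-1/M$ and $1/M$, the envelope is 0 and the derivative is $1-1/M$. Hence $\rho(\varphi_M)\ge2-1/M$.

On the other hand, $\varphi_M\le\psi$ for $\psi(\mathbf x):=(1-1/M)x_1+x_2$. Symmetry gives $\varphi_M\ge\psi-(1-1/M)$, and this affine bound also holds for the envelope. Since the derivative is at most $\psi$, one gets $\rho(\varphi_M)\le2-1/M$.

For $\varphi_\infty$, take $\lambda(1,0)+(1-\lambda)(0,1/2)$ with $0<\lambda<1$. There the envelope is 0 and the derivative is $\lambda$. Now let $\lambda\uparrow1$. □

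## 4. Dependence on the dimension

The depth in Theorem 2 depends on $f$. This section gives estimates for all functions at once. The following rounding lemma, which uses systematic sampling, will be needed for point 3 of Theorem 3.

**Lemma 5.** *Let $\mathbf a,\mathbf c\in\mathbb R^n_+$, and let $T$ be the set of indices with $a_i\notin\mathbb N$. If $\mathbf c^\top\mathbf a+\max_{i\in T}c_i\le1$, where an empty maximum is 0, then $\mathbf a\in K(\mathbf c)$.*

*Proof.* Starting at 0, lay consecutive half-open intervals of lengths $a_i-\lfloor a_i\rfloor$, $i\in T$, in order of non-increasing $c_i$. Let $\gamma(t):=c_i$ on the interval of $i$, and $\gamma(t):=0$ beyond the last interval. Choose $\xi$ uniformly in $[0,1)$, and let $Z_i$ be $\lfloor a_i\rfloor$ plus the number of points $\xi,\xi+1,\dots$ in the interval of $i$.

Then $\mathbf Z$ is integral with expectation $\mathbf a$. Since $\gamma(\xi+j)\le\int_{j-1}^j\gamma$ for $j\ge1$, one always has $\mathbf c^\top\mathbf Z\le\mathbf c^\top\mathbf a+\gamma(0)\le1$. □

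Lower bounds from locally sparse graphs are known for Chvátal–Gomory cuts [Chvátal, Cook, Hartmann 1989], [Singh, Talwar 2010]. Point 3 follows their idea of shrinking a uniform vector slightly in each round. An additional induction over stable sets makes it work for arbitrary knapsack cuts.

**Theorem 3.** *There are absolute constants $C_1,C_2>0$ such that the following hold for all $m\ge2$ and $k\ge1$:*

1. *$\Gamma_k(m)\ge2$.*
2. *$\Gamma_k(m)\le2+\varepsilon$, if $0<\varepsilon\le1$ and $k\ge m^{C_1\varepsilon^{-2}\ln(m/\varepsilon)}$.*
3. *$\Gamma_k(m)\ge C_2\,m/(k\ln m)^2$.*

*In particular, $\lim_{k\to\infty}\Gamma_k(m)=2$ for every $m\ge2$.*

*Proof.* 1. By Proposition 1, $\Gamma_k(m)\ge\rho(\varphi_\infty)=2$.

2. Put $\delta:=\varepsilon/8$ and $B:=\lceil16\delta^{-2}\ln(m/\delta)\rceil$. Since $\binom{mB+B}B\le(e(m+1))^B$, a suitable $C_1$ ensures $k\ge k(m,B,\delta)$. Let $\mathbf a\in P_k$. By Lemma 4, its restriction to the items with $\|\mathbf l_i\|>1/B$ lies in $(1+\delta)P_I$.

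For the other items we use standard randomized rounding. Let $Z_i$ be independent Poisson variables with means $(1-\delta)a_i$, and set $Z_i:=0$ for the large items. Let $X$ be $B$ times one coordinate of $\sum Z_i\mathbf l_i$. Then $\mathrm E\,e^{sX}\le\exp((1-\delta)B(e^s-1))$ for $s>0$. With $s:=\delta/4$ and $e^s-1\le s+s^2$, Markov's inequality gives

$$\Pr\big(X>(1-\delta/2)B\big)\le e^{-B\delta^2/16}\le\delta/m.$$

Since $1/B\le\delta/2$, adding one copy of a small item $i$ to $\mathbf Z$ gives a pattern with probability at least $1-\delta$. For Poisson variables, $\mathrm E[Z_i\cdot1_{\{\mathbf Z\text{ is a pattern}\}}]$ equals $(1-\delta)a_i$ times this probability. So the restriction of $\mathbf a$ to the small items lies in $(1-\delta)^{-2}P_I\subseteq(1+3\delta)P_I$. Altogether $\mathbf a\in(2+\varepsilon)P_I$, and (1) gives the assertion.

3. Put $D:=\lceil90\ln m\rceil$ and $s:=4Dk$. We show $\Gamma_k(m)\ge m/(8s^2)$, for which $2s\le m$ may be assumed.

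*The instance.* There is a graph on $\{1,\dots,m\}$ which has no stable set of size $s$, and in which any $2s$ vertices span fewer than $Ds$ edges. Indeed, choose the edges independently with probability $(8\ln m)/s$. The two properties fail with probabilities at most

$$m^se^{-4(s-1)\ln m}\le m^{-s}\quad\text{and}\quad m^{2s}\Big(\frac{16e\ln m}{D}\Big)^{Ds}\le m^{2s}2^{-Ds},$$

and these have a sum below 1.

For each vertex $v$, take one item whose size is 1 in coordinate $v$, $1/m$ in the coordinates of the neighbours of $v$, and 0 elsewhere. The patterns are the incidence vectors $\chi_I$ of the stable sets $I$. Hence $z^*\ge m/s$.

For stable $I$, let $U(I)$ be the set of vertices neither in $I$ nor adjacent to $I$. Put

$$\mathbf p(I,\tau):=\chi_I+\tau\chi_{U(I)},\qquad\tau_j:=\frac1{4s}\Big(1-\frac{2D}s\Big)^j.$$

We claim that $\mathbf p(I,\tau_j)\in P_j$ for all $j$ and all stable $I$. Since $\tau_k\ge1/(8s)$, the case $I=\emptyset$ then gives $z_k\le8s$, as needed.

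*Proof of the claim.* For $j=0$, the capacity constraints hold by inspection. Assume the claim for $j$, and write $\tau:=\tau_j$ and $\tau':=\tau_{j+1}$. Fix a valid vector $\mathbf c$ for $P_j$. By Lemma 1, it suffices to show $\mathbf p(I,\tau')\in K(\mathbf c)$ for all stable $I$. We use induction on $|U(I)|$.

If $|U(I)|\le s$, then $\mathbf p(I,\tau')$ is a convex combination of the patterns $\chi_I$ and $\chi_{I\cup\{v\}}$, $v\in U(I)$. All patterns lie in $K(\mathbf c)$.

Otherwise, let $S$ consist of $s$ vertices of $U(I)$ with the largest values $c_v$. Enlarge $S$ within $U(I)$ by repeatedly adding a vertex which has at least $D$ neighbours in the current set. By the sparsity of the graph, this stops with a set $S'$ of fewer than $2s$ vertices. Every vertex of $T:=U(I)\setminus S'$ has fewer than $D$ neighbours in $S'$.

The mean of the points $\mathbf p(I\cup\{v\},\tau)$, $v\in S$, lies in $P_j$. It is at least

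$$\chi_I+\tfrac1s\chi_S+\sigma\chi_T,\qquad\text{where }\sigma:=(1-D/s)\tau.$$

Since $\frac1s\mathbf c^\top\chi_S\ge\max_{u\in T}c_u$, Lemma 5 yields $\chi_I+\sigma\chi_T\in K(\mathbf c)$.

By the inner induction, $K(\mathbf c)$ also contains $\mathbf p(I\cup\{v\},\tau')$ for all $v\in S'$. Give each of these points the weight $\tau'$, and give $\chi_I+\sigma\chi_T$ the remaining weight $\mu:=1-\tau'|S'|\ge1/2$. The convex combination equals 1 on $I$ and is at least $\tau'$ on $S'$. On $T$ it is at least

$$\tau'^2(|S'|-D)+\mu\sigma=\tau'+\mu(\sigma-\tau')-D\tau'^2\ge\tau'+\frac{D\tau}{2s}-D\tau^2\ge\tau'.$$

As $K(\mathbf c)$ is down-closed, it contains $\mathbf p(I,\tau')$. □

## 5. Two-dimensional building blocks

The functions $\varphi_M$ are continuous and depend on two variables only. For continuous functions, no further obstruction appears with more variables. The proof reduces all instances to one mixed integer program. It then uses the convergence of iterated split closures, due to [Owen, Mehrotra 2001], whose short proof is included.

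**Theorem 4.** *If $f\in\mathcal M_m$ is continuous, then $\lim_{k\to\infty}\rho^2_k(f)=1$.*

*Proof.* The size $\mathbf w$ shows $\rho_k^2(f)\ge1$. Fix $\varepsilon>0$.

*(a) Rounding.* By Lemma 2, point 1, and homogeneity, $f_0$ is upper semicontinuous. It is also lower semicontinuous, because for each $\eta>0$ all points of $\mathbb R^m_+$ near $\mathbf x$ are at least $(1-\eta)\mathbf x$. Thus $f_0$ is uniformly continuous on $[0,2]^m$. Point 2 of the lemma now gives an integer $B$ with

$$f(\mathbf x)\le f_0(\mathbf x)+\varepsilon\|\mathbf x\|\quad\text{for }\|\mathbf x\|\le1/B.$$

Choose an integer $r\ge B$ such that rounding a point of the cube down to $\frac1r\mathbb Z^m$ changes $f$ by at most $\varepsilon/B$ and $f_0$ by at most $\varepsilon$. Let $V$ be the set of non-zero grid points in the cube.

*(b) A fixed mixed integer program.* Put

$$Q_0:=\Big\{(\alpha,\beta)\in\mathbb R^V_+\times\mathbb R^V_+:\ \sum_{\mathbf v}(\alpha_{\mathbf v}+\beta_{\mathbf v})\mathbf v\le\mathbf w\Big\},\qquad
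\Phi:=\sum_{\mathbf v}\big(\alpha_{\mathbf v}f(\mathbf v)+\beta_{\mathbf v}f_0(\mathbf v)\big).$$

Since $\beta_{\mathbf v}f_0(\mathbf v)\le f(\beta_{\mathbf v}\mathbf v)$, one has $\Phi\le1$ at all points of $Q_0$ with integral $\alpha$. Define

$$Q_{j+1}:=\bigcap_{\mathbf v\in V,\ t\in\mathbb N}\operatorname{conv}\{(\alpha,\beta)\in Q_j:\ \alpha_{\mathbf v}\notin(t,t+1)\}.$$

These compact convex sets decrease to a set $Q_\infty$. By Carathéodory's theorem and compactness, for any $\mathbf v$ and $t$, each point of $Q_\infty$ is a convex combination of points of $Q_\infty$ with $\alpha_{\mathbf v}\notin(t,t+1)$. So the extreme points of $Q_\infty$ have integral $\alpha$, and $\Phi\le1$ on $Q_\infty$. Hence there is a $k$ with $\Phi\le1+\varepsilon$ on $Q_k$.

*(c) Two rows imply a split.* For any list of sizes, any $i$ and any $t\in\mathbb N$, we show

$$P^2_{j+1}\subseteq H:=\operatorname{conv}\{\mathbf a\in P^2_j:\ a_i\notin(t,t+1)\}.\tag{4}$$

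Let $\boldsymbol\pi^\top\mathbf a<\gamma$ on the compact set $H$. The two closed convex sets

$$\{\mathbf a\ge\mathbf o:\ \boldsymbol\pi^\top\mathbf a\ge\gamma,\ a_i\le t\}\quad\text{and}\quad\{\mathbf a\ge\mathbf o:\ \boldsymbol\pi^\top\mathbf a\ge\gamma,\ a_i\ge t+1\}$$

do not meet the compact down-closed set $P^2_j$. So there are valid vectors $\mathbf c_1,\mathbf c_2$ for $P^2_j$ with $\mathbf c_1^\top\mathbf a>1$ on the first set and $\mathbf c_2^\top\mathbf a>1$ on the second. Every $\mathbf a\in\mathbb N^n$ with $\boldsymbol\pi^\top\mathbf a\ge\gamma$ lies in one of the two sets. Therefore $\boldsymbol\pi^\top\mathbf a<\gamma$ on $K(\mathbf c_1,\mathbf c_2)$, which contains $P^2_{j+1}$ by Lemma 1. This proves (4).

Now take the list of all sizes $\mathbf v$ and $\mathbf v/N$, $\mathbf v\in V$, and write its weights as $(\alpha,N\beta)$. In these coordinates $P_0=Q_0$. By (4) and induction, $P^2_k\subseteq Q_k$ for every integer $N\ge1$.

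*(d) Arbitrary instances.* Let $\mathbf a\in P^2_k$ for any list. If $\|\mathbf l_i\|>1/B$, replace $\mathbf l_i$ by its rounding $\mathbf v_i\in V$. Otherwise, let $\mathbf v_i\in V$ be the rounding of $\mathbf l_i/\|\mathbf l_i\|$, and replace $\mathbf l_i$ by $\lfloor N\|\mathbf l_i\|\rfloor$ copies of $\mathbf v_i/N$.

By monotonicity and superadditivity, this does not increase $\sum a_ih(\mathbf l_i)$ for any $h\in\mathcal M_m$. So the new weights lie in the set $P^2_k$ of the list in (c), and thus give a point of $Q_k$. Letting $N\to\infty$, one gets

$$\sum_{\text{large}}a_if(\mathbf v_i)+\sum_{\text{small}}a_i\|\mathbf l_i\|f_0(\mathbf v_i)\le1+\varepsilon.$$

By (a), $f(\mathbf l_i)$ exceeds the coefficient of $a_i$ here by at most $2\varepsilon\|\mathbf l_i\|$. Then (1) and (2) give $\rho^2_k(f)\le1+(2m+1)\varepsilon$. □

## 6. Conclusions

Superpositions of one-dimensional functions, with depth independent of the instance, can replace a VP-MDFF up to an arbitrarily small relative error exactly if it is differentiable at the origin. In general, the limiting loss is given by Theorem 2. Its worst value is 2 in every dimension $m\ge2$, and an explicit extreme function attains it. Equivalently, 2 is the limit of the worst integrality gap under repeated aggregation closures, for any fixed number $m\ge2$ of packing constraints.

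Two questions remain open. We do not know whether a depth polynomial in $m$ achieves the factor $2+\varepsilon$, nor whether Theorem 4 extends to discontinuous functions.

## References

Alves, C., de Carvalho, J. V., Clautiaux, F. and Rietz, J. (2014). Multidimensional dual-feasible functions and fast lower bounds for the vector packing problem. European Journal of Operational Research, 233, 43–63.

Arnold, V. I. (1957). On functions of three variables. Doklady Akademii Nauk SSSR, 114, 679–681.

Bodur, M., Del Pia, A., Dey, S. S., Molinaro, M. and Pokutta, S. (2018). Aggregation-based cutting-planes for packing and covering integer programs. Mathematical Programming, 171, 331–359.

Chvátal, V., Cook, W. and Hartmann, M. (1989). On cutting-plane proofs in combinatorial optimization. Linear Algebra and its Applications, 114/115, 455–499.

Eisenbrand, F., Fiorini, S., Rohwedder, L. and Wei, J. (2026). Polyhedral extended formulations that approximate the Gomory closure for packing problems. arXiv:2607.09222.

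Fekete, S. P. and Schepers, J. (2004). A general framework for bounds for higher-dimensional orthogonal packing problems. Mathematical Methods of Operations Research, 60, 311–329.

Gomory, R. E. and Johnson, E. L. (1972). Some continuous functions related to corner polyhedra. Mathematical Programming, 3, 23–85.

Kolmogorov, A. N. (1957). On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. Doklady Akademii Nauk SSSR, 114, 953–956.

Köppe, M. and Wang, J. (2017). Structure and interpretation of dual-feasible functions. arXiv:1706.04282.

Owen, J. H. and Mehrotra, S. (2001). A disjunctive cutting plane procedure for general mixed-integer linear programs. Mathematical Programming, 89, 437–448.

Pashkovich, K., Poirrier, L. and Pulyassary, H. (2019). The aggregation closure is polyhedral for packing and covering integer programs. arXiv:1910.03404.

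Rietz, J., Alves, C., de Carvalho, J. V. and Clautiaux, F. (2013). On the extremality of non-standard maximal dual feasible functions. XI Congreso Galego de Estatística e Investigación de Operacións, A Coruña.

Schrijver, A. (1986). Theory of Linear and Integer Programming. Wiley, Chichester.

Singh, M. and Talwar, K. (2010). Improving integrality gaps via Chvátal–Gomory rounding. APPROX/RANDOM 2010, Lecture Notes in Computer Science, 6302, 366–379.
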